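# The coexistence of periodic minimizers in a class of second order variational problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – We consider the minimization of the long run average of $w''^2-bw'^2+\phi(w)$, where $b>0$ and the potential $\phi$ grows at least like a power greater than two. The ranges of two different periodic minimizers are known to be disjoint or strictly nested. We ask which families of intervals occur in this way. For real analytic potentials they are exactly the nonempty finite families with this property, and each of them is produced by a polynomial. For polynomial potentials of even degree $d\ge4$, the largest number of periodic minimizers (up to translation, constants included) is finite and at least $d-1$, and the minimal energy is a piecewise analytic function of the coefficients.

*Key words:* Periodic minimizers, coexistence of phases, nested ranges, polynomial potentials.

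## 1. INTRODUCTION

This paper concerns the periodic solutions of the problem

$$(P_\infty)\qquad \mu(\phi)=\inf\{J^\phi(w):\ w\in W^{2,1}_{loc}(0,\infty)\},$$

where $b>0$ is fixed and

$$J^\phi(w)=\liminf_{T\to\infty}\frac1T\int_0^T\big(w''^2-bw'^2+\phi(w)\big)\,dt .$$

The problem goes back to Leizarowitz and Mizel [7]. In the model of Coleman, Marcus and Mizel [2], its periodic minimizers represent phases of a second order material.

Let $\mathfrak L$ be the set of all $\phi\in C^2(\mathbb R)$ such that $\phi(x)\ge b_1|x|^\alpha-b_2$ for some $\alpha>2$ and $b_1,b_2>0$. For even $d\ge4$, let $\mathfrak P_d\subset\mathfrak L$ be the set of polynomials of degree $d$ with positive leading coefficient. Constants are regarded as periodic functions, translates of a function are identified, and points are regarded as degenerate intervals. Put

$$\mathfrak D(\phi)=\{w(\mathbb R):\ w\text{ is a periodic minimizer of }(P_\infty)\}.$$

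DEFINITION 1.1. – A family of compact intervals is *strictly laminar* if any two distinct members are either disjoint, or such that one lies in the interior of the other.

The family $\mathfrak D(\phi)$ was introduced by Marcus and Zaslavski [10]. For a larger class of integrands, they proved that a periodic minimizer is determined by its range and that $\mathfrak D(\phi)$ is strictly laminar. They also showed that it has finitely many minimal elements when $\mu(\phi)<\min\phi$. A minimal element then served to construct a perturbation of $\phi$ with a single periodic minimizer. Here we ask the converse question.

*Which families of intervals are of the form $\mathfrak D(\phi)$, and how large can they be?*

The difficulty lies in the nesting. An outer minimizer runs through the ranges of all the inner ones, so it sees the potential which was chosen for them. A single function of one variable must give all of them the same energy and must exclude every competitor.

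We comment briefly on earlier work. The non-intersection property behind the results of [10] was developed by Marcus and Zaslavski [11] and by Peletier [13], and examples of optimal solutions were constructed by Zaslavski [15]. The double well potential was studied by Mizel, Peletier and Troy [12]. Bounds for the periods of minimizers, under additional assumptions, appear in Marcus [9] and in [10, Lemma 3.2]. We know of no earlier result which prescribes $\mathfrak D(\phi)$, or which bounds the total number of periodic minimizers for all analytic or polynomial potentials. The questions resemble those on the number and position of limit cycles in Hilbert's sixteenth problem. For planar vector fields the realization problem was solved by Llibre and Rodríguez [8], and subanalytic sets were used to count cycles of bounded period by Françoise and Pugh [5]. We borrow the latter idea in Section 3.

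We prove three theorems.

THEOREM 1.1. – *Let $b>0$. For a family $\mathfrak F$ of compact intervals the following are equivalent.*

*(i) $\mathfrak F$ is nonempty, finite and strictly laminar.*

*(ii) $\mathfrak F=\mathfrak D(\phi)$ for some polynomial $\phi\in\mathfrak L$.*

*(iii) $\mathfrak F=\mathfrak D(\phi)$ for some real analytic $\phi\in\mathfrak L$.*

Thus the endpoints themselves can be prescribed, and not only the pattern of inclusions. Analyticity cannot be replaced by smoothness. If $b=2$ and $\phi(x)\ge x^2$, with equality on $[-1,1]$, then $A\cos t$ is a minimizer for every $A\in[0,1]$.

THEOREM 1.2. – *Let $d\ge4$ be even, and let $N(d)$ be the supremum of the number of periodic minimizers over all $\phi\in\mathfrak P_d$ and $b>0$.*

*(i) $d-1\le N(d)<\infty$.*

*(ii) For $\phi\in\mathfrak P_d$, the family $\mathfrak D(\phi)$ has at most $d/2$ minimal elements, and this bound is attained.*

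THEOREM 1.3. – *Let $b>0$ and let $d\ge4$ be even. Then $\mathfrak P_d$ is a disjoint union of finitely many connected real analytic manifolds with the following property. On each of them the number of periodic minimizers is constant, and $\mu(\phi)$ and the endpoints of the ranges depend analytically on $\phi$.*

*Furthermore, there is a number $M(d)$ such that, for every $\phi\in\mathfrak P_d$ and every polynomial $\theta$ of degree less than $d$, the function $\lambda\mapsto\mu(\phi+\lambda\theta)$ is analytic outside a set of at most $M(d)$ points.*

For $\theta(x)=x$, the parameter $\lambda$ is the multiplier of the mass constraint in [2]. So a polynomial potential admits only finitely many phase transitions as this parameter varies. Our proofs give no explicit upper bound for $N(d)$, for $M(d)$, or for the degree in Theorem 1.1.

Section 2 contains estimates which do not depend on the potential. Finiteness and Theorems 1.2, 1.3 are established in Section 3, and Theorem 1.1 in Section 4. Two technical lemmas are proved in the appendices.

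## 2. ESTIMATES INDEPENDENT OF THE POTENTIAL

A rescaling of $t$ replaces $(b,\phi)$ by $(2,4b^{-2}\phi)$ and does not change the ranges. *From now on $b=2$.* The letter $C$ denotes positive constants which may change from line to line. We shall use the following known results.

PROPOSITION 2.1. – *Let $\phi\in\mathfrak L$.*

*(a) Periodic minimizers exist* [7, 14], *and they are uniformly bounded* [10, Prop. 2.3].

*(b) Let $w$ be a nonconstant periodic minimizer with minimal period $2L$ and $w(0)=\min w$. Then $w$ is even and $w'>0$ in $(0,L)$* [10, Lemma 3.1, Cor. 3.1].

*(c) Different periodic minimizers have different ranges, and $\mathfrak D(\phi)$ is strictly laminar* [10, Lemma 3.3].

On an interval where $w$ increases we take $x=w$ as the independent variable and $\rho=(w')^{3/2}$ as the unknown. This device is known from the theory of twist systems; see van den Berg and Vandervorst [1]. We need it also for potentials with point masses.

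Let $I$ be a nondegenerate compact interval with interior $I^\circ$. A *weight* on $I$ is a measure $V$ which is the sum of finitely many nonnegative point masses and a bounded nonnegative density, the latter not a.e. zero in $I$. A function $V$ is identified with $V\,dx$. For $0\le\rho\in H^1_0(I)$ put

$$\mathcal A_V(I;\rho)=\int_I\Big(\frac49\rho'^2-2\rho^{2/3}\Big)dx+\int_{I^\circ}\rho^{-2/3}\,dV,\qquad S_V(I)=\inf_\rho\mathcal A_V(I;\rho).$$

Masses at the endpoints of $I$ are not counted.

Suppose that $V$ is a function, and that $w\in W^{2,2}(0,L)$ maps $[0,L]$ onto $I$, with $w'>0$ in $(0,L)$ and $w'(0)=w'(L)=0$. If $\rho(w(t))=w'(t)^{3/2}$, then

$$\mathcal A_V(I;\rho)=\int_0^L\big(w''^2-2w'^2+V(w)\big)\,dt. \tag{2.1}$$

The even $2L$-periodic extension of $w$ belongs to $W^{2,2}_{loc}$. Every concave $\rho\in H_0^1(I)$, $\rho\not\equiv0$, comes from such a function $w$, with $L=\int_I\rho^{-2/3}dx<\infty$.

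LEMMA 2.1. – *The infimum $S_V(I)$ is attained by a unique function $\rho$, called the optimal profile. It is concave and positive in $I^\circ$, where it satisfies*

$$-\tfrac43\rho''=(2\rho^{4/3}+V)\rho^{-5/3} \tag{2.2}$$

*in the sense of distributions. Furthermore,*

$$S_V(I)\le0\ \Longrightarrow\ V(I^\circ)\le|I|^3. \tag{2.3}$$

*Proof.* – The functional is finite at a tent function, coercive and strictly convex. It is weakly lower semicontinuous by Fatou's lemma. Hence it has a unique minimizer $\rho$, and $\rho\not\equiv0$. If $\rho$ were not concave, its concave envelope would give a smaller value. So $\rho$ is concave and positive in $I^\circ$, and (2.2) is its Euler–Lagrange equation.

Let $M=\max\rho$. Then $\int\rho'^2\ge4M^2/|I|$, and

$$M^{2/3}S_V(I)\ge\frac{16}{9|I|}M^{8/3}-2|I|M^{4/3}+V(I^\circ)\ge V(I^\circ)-\frac9{16}|I|^3 .$$

This implies (2.3). □

We write $\langle\cdot\rangle$ for the mean over a period.

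LEMMA 2.2. – *Let $\phi\in\mathfrak L$ and $V=\phi-\mu(\phi)$. Let $w,L$ be as in Proposition 2.1(b), and let $D=[a,c]$ be the range of $w$. Then $V\ge0$,*

$$w''''+2w''+\tfrac12V'(w)=0, \tag{2.4}$$

*and the following statements hold.*

*(i) $w''(0)=\sqrt{V(a)}>0$, $\ w''(L)=-\sqrt{V(c)}<0$, and $w'''(0)=w'''(L)=0$.*

*(ii) $\pi\le L\le\sqrt2\,\pi$.*

*(iii) $\int_DV\,dx\le|D|^3$.*

*(iv) $V$ has a local minimum in $(a,c)$, and $\min_DV''\le2$.*

*(v) $\langle(w-x_0)V'(w)-2V(w)\rangle=0$ for every $x_0\in\mathbb R$.*

*Proof.* – Comparison with constants gives $V\ge0$. Since $w$ minimizes among functions with the same period, it is a $C^5$ solution of (2.4). Comparison with $w(kt)$ shows that

$$k^4\langle w''^2\rangle-2k^2\langle w'^2\rangle+\langle V(w)\rangle\ge0,$$

with equality at $k=1$. Hence

$$\langle w''^2\rangle=\langle w'^2\rangle=\langle V(w)\rangle. \tag{2.5}$$

By (2.4), the expression $2w'w'''-w''^2+2w'^2+V(w)$ is constant, and by (2.5) its mean is zero. Thus

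$$2w'w'''-w''^2+2w'^2+V(w)=0. \tag{2.6}$$

(i) A zero of $V$ is a constant minimizer, so $V(a),V(c)>0$ by Proposition 2.1(c). The rest follows from (2.6) and the symmetry of $w$ about $0$ and $L$.

(ii) Wirtinger's inequality for $w'\in H^1_0(0,L)$ and (2.5) give $L\ge\pi$. In $(0,L)$ put $u=\sqrt{w'}$. Then (2.6) reads $4u^3u''+2u^4=-V(w)$. So $u>0$ and $u''+u/2\le0$, and Sturm's comparison theorem gives $L\le\sqrt2\,\pi$.

(iii) By (2.1), $S_V(D)\le0$. Apply (2.3).

(iv) Put $g=w'''+2w'$. Then $g(0)=g(L)=0$ and $g'=-V'(w)/2$. Suppose that $V$ has no local minimum in $(a,c)$. Then there is $x_0\in[a,c]$ such that $V'\ge0$ in $(a,x_0)$ and $V'\le0$ in $(x_0,c)$. Consequently $g\le0$ in $[0,L]$. But (2.5) gives $\int_0^Lgw'=\int_0^Lw'^2>0$, a contradiction.

Next, differentiate (2.4), multiply by $w'$ and take the mean. This gives

$$\langle(w'''+w')^2\rangle+\langle(\tfrac12V''(w)-1)w'^2\rangle=0,$$

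so $\min_DV''\le2$.

(v) Multiply (2.4) by $w-x_0$, take the mean and use (2.5). □

Convergence of intervals will mean convergence of their endpoints.

LEMMA 2.3. – *Let $\phi_k,\phi\in\mathfrak L$ and $\phi_k\to\phi$ in $C^2_{loc}$. Suppose that $D_k\in\mathfrak D(\phi_k)$ and $D_k\to D$. Then $D\in\mathfrak D(\phi)$ and $\mu(\phi_k)\to\mu(\phi)$. If the $D_k$ are nondegenerate and $D=\{x\}$, then $\phi''(x)\le2$.*

*Proof.* – The corresponding minimizers $w_k$ have periods in $[2\pi,2\sqrt2\pi]$. By (2.4) and interpolation they are bounded in $C^4(\mathbb R)$. Hence every subsequence has a further subsequence which converges in $C^2_{loc}$ to a periodic function $w$ with range $D$. Along it, $\mu(\phi_k)\to J^\phi(w)$.

If $v$ is a periodic minimizer for $\phi$, then $\mu(\phi_k)\le J^{\phi_k}(v)\to\mu(\phi)$. Therefore $J^\phi(w)=\mu(\phi)$. The last assertion follows from Lemma 2.2(iv). □

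## 3. PROOF OF THEOREMS 1.2, 1.3

We begin with a single analytic potential.

THEOREM 3.1. – *If $\phi\in\mathfrak L$ is real analytic, then $\mathfrak D(\phi)$ is finite.*

*Proof.* – Put $V=\phi-\mu(\phi)$, and let $A$ be the set of left endpoints of members of $\mathfrak D(\phi)$. By Proposition 2.1 and Lemma 2.3, $A$ is compact, and different members have different left endpoints.

Suppose that $A$ is infinite, and let $a_0$ be its smallest accumulation point. Choose $D_k=[a_k,c_k]\in\mathfrak D(\phi)$ with $a_k\ne a_0$ and $D_k\to[a_0,c_0]\in\mathfrak D(\phi)$. The zeros of $V$ are isolated, so we may assume that the $D_k$ are nondegenerate.

*Case 1: $a_0<c_0$.* For $a$ near $a_0$, let $w_a$ solve (2.4) with initial data $(a,0,\sqrt{V(a)},0)$. By Lemma 2.2(i), $w_{a_0}$ and $w_{a_k}$ are periodic minimizers. By the same lemma and the implicit function theorem, the first positive zero $L(a)$ of $w_a'$ is analytic near $a_0$. Hence the function

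$$a\mapsto\int_0^{L(a)}\big(w_a''^2-2w_a'^2+V(w_a)\big)\,dt$$

is analytic. It vanishes at the points $a_k$, so it vanishes identically. The even periodic extension of $w_a|_{[0,L(a)]}$ is therefore a minimizer. Thus $A$ contains a neighbourhood of $a_0$, contrary to the choice of $a_0$.

*Case 2: $a_0=c_0$.* Here $V(a_0)=V'(a_0)=0$. Lemma 2.3 gives $V''(a_0)\le2$, and the test functions $a_0+s\cos t$ give $V''(a_0)\ge2$. The zeros of $V'$ are isolated, so Lemma 2.2(iv) shows that $s_k=a_0-a_k>0$ for large $k$.

The function $U_s(x)=s^{-2}V(a_0+sx)$ is analytic in $(s,x)$, with $U_0(x)=x^2$. Let $u_s$ solve (2.4) for the potential $U_s$, with initial data $(-1,0,\sqrt{U_s(-1)},0)$. Then $u_0=-\cos t$, and $a_0+s_ku_{s_k}$ is the minimizer with range $D_k$. The argument of Case 1, with $s$ as parameter, shows that $a_0-s\in A$ for all small $s>0$. This again contradicts the choice of $a_0$. □

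To make the bound uniform we use globally subanalytic sets, which we call *definable*. The following facts can be found in [3, 4].

* The class of definable sets contains the semialgebraic sets, and the zero set in a compact box of any function analytic near that box. It is closed under products, projections and finite Boolean operations.
* If all the fibres of a definable family are finite, their cardinalities are bounded.
* Given finitely many definable sets and functions, there is a finite cylindrical decomposition into connected analytic cells, compatible with the sets, on which the functions are analytic.

LEMMA 3.1. – *The function $\mu$ on $\mathfrak P_d$ and the set $\{(\phi,a,c):\phi\in\mathfrak P_d,\ [a,c]\in\mathfrak D(\phi)\}$ are definable. Moreover, there is a constant $C_d$ such that*

$$|\phi''|\le C_d\ \text{ on every nondegenerate }D\in\mathfrak D(\phi),\quad\phi\in\mathfrak P_d. \tag{3.1}$$

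*Proof.* – For $\phi\in\mathfrak P_d$, $\nu\in\mathbb R$ and $a<c$ put

$$U(x)=(c-a)^{-2}\big[\phi(a+(c-a)x)-\nu\big]. \tag{3.2}$$

Suppose that $\nu=\mu(\phi)$ and that $w,L,[a,c]$ are as in Lemma 2.2. Then $U\ge0$ and $\int_0^1U\le1$. Hence the coefficients of $U$ are bounded in terms of $d$ alone, which proves (3.1). The function $u=(w-a)/(c-a)$ has range $[0,1]$ and satisfies

$$u''''+2u''+\tfrac12U'(u)=0,\qquad(u,u',u'',u''')(0)=(0,0,r,0) \tag{3.3}$$

for some $r$. So $u$ is bounded in $C^4(\mathbb R)$ in terms of $d$. Let $Y$ be the set of all triples $(U,r,L)$ obtained in this way.

Let $\Omega$ be the open set of all $(U,r,L)$, with $\deg U\le d$ and $L>0$, for which the solution of (3.3) exists on $[0,L]$. By the above bounds and Lemma 2.2(ii), the closure of $Y$ is a compact subset of $\Omega$. Choose a finite union $B$ of compact boxes with $Y\subset B\subset\Omega$. The analytic equations

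$$u(L)=1,\qquad u'(L)=0,\qquad\int_0^L\big(u''^2-2u'^2+U(u)\big)\,dt=0$$

determine a definable set $B_0$ with $Y\subset B_0\subset B$.

Let $\Gamma$ consist of the points $(\phi,\phi(a),a,a)$, together with the points $(\phi,\nu,a,c)$, $a<c$, for which the polynomial (3.2) satisfies $(U,r,L)\in B_0$ for some $r,L$. The set $\Gamma$ is definable. Each of its points gives, by even periodic extension, a function $w$ with $J^\phi(w)=\nu$ which has $a$ and $c$ as critical values. Every periodic minimizer arises in this way.

Hence $\mu(\phi)$ is the least $\nu$ such that $(\phi,\nu,a,c)\in\Gamma$ for some $a,c$. By Proposition 2.1(b), the only critical values of a periodic minimizer are the endpoints of its range. Therefore $[a,c]\in\mathfrak D(\phi)$ if and only if $(\phi,\mu(\phi),a,c)\in\Gamma$. □

The lower bound for $N(d)$ comes from a covering argument.

LEMMA 3.2. – *For every $n\ge2$ there is a potential $K\prod_{j=1}^n(x-x_j)^2$ with $n$ constant and at least $n-1$ nonconstant periodic minimizers.*

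*Proof.* – Let $\Delta=\{\tau\in\mathbb R^{n-1}:\tau_k\ge0,\ \sum\tau_k=1\}$, and let $\eta>0$ be small. For $\tau\in\Delta$ put

$$x_1=0,\qquad x_{k+1}-x_k=\frac{\eta}{\eta+\tau_k},\qquad P_\tau(x)=\prod_{j=1}^n(x-x_j)^2 .$$

Clearly $\mu(KP_\tau)\le0$ for all $K>0$. Let $X$ be the set of triples $(\tau,K,D)$ such that $\mu(KP_\tau)=0$ and $D$ is a nondegenerate member of $\mathfrak D(KP_\tau)$. For such a triple, $\mu(K'P_\tau)<0$ whenever $0<K'<K$. So $K$ is determined by $\tau$.

*Step 1.* – We claim that

$$\mu(KP_\tau)=0\ \Longrightarrow\ KP_\tau''(x_j)>2\quad\text{for all }j. \tag{3.4}$$

Write $KP_\tau(x_j+y)=y^2H(y)$, with $H(y)=H_0(1+\alpha_1y+\alpha_2y^2+\cdots)$. Away from the zeros of $H$ we have $(\log H)''<0$. In particular $2\alpha_2<\alpha_1^2$. For $w=x_j+s\cos t-\frac34\alpha_1s^2$ one finds

$$J^{KP_\tau}(w)=\tfrac12(H_0-1)s^2+\tfrac3{16}H_0(2\alpha_2-3\alpha_1^2)s^4+O(s^5).$$

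This is negative for small $s\ne0$ unless $H_0>1$, which proves (3.4).

*Step 2.* – We show that $X$ is compact and projects onto $\Delta$. Let $K>0$ be arbitrary and let $D\in\mathfrak D(KP_\tau)$ be nondegenerate. The only local minima of $P_\tau$ are its roots. So by Lemma 2.2, $D$ contains a root and $K\int_DP_\tau\le|D|^3$. On at least half of $D$, the distance to the roots is at least $|D|/(4n)$. Since the roots are at least $\eta/(1+\eta)$ apart, we obtain

$$K|D|^{2n-2}\le C(n),\qquad K\le C(n,\eta). \tag{3.5}$$

By (3.4), $K$ is bounded away from zero on $X$. Compactness now follows from (3.5) and Lemma 2.3, since (3.4) excludes a degenerate limit of the intervals $D$.

Fix $\tau$. We have $\mu(KP_\tau)<0$ for small $K$ by (3.4), and $\mu(KP_\tau)=0$ for large $K$ by (3.5). Let $K_*=\sup\{K:\mu(KP_\tau)<0\}$. Then $\mu(K_*P_\tau)=0$, because a periodic function of negative energy keeps this property when $K$ is slightly increased. For $K<K_*$ the periodic minimizers are nonconstant. As $K\uparrow K_*$, a subsequence of their ranges converges to some $D\in\mathfrak D(K_*P_\tau)$. As before, $D$ is nondegenerate, so $(\tau,K_*,D)\in X$.

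*Step 3.* – We attach a label in $\{1,\dots,n-1\}$ to each point of $X$. If $D$ contains at least two roots, the label is the least $k$ with $x_k\in D$. If $D$ contains only the root $x_j$, put

$$\sigma=\tfrac12(\log H)'(0)=\sum_{i\ne j}\frac1{x_j-x_i}.$$

Suppose that $\sigma=0$. By the strict concavity of $\log H$, the potential $V=KP_\tau$ would satisfy $yV'-2V=y^3H'(y)<0$ at every point $x_j+y\in D$ with $y\ne0$. This contradicts Lemma 2.2(v). So $\sigma\ne0$, and we take the label $j-1$ if $\sigma>0$ and $j$ if $\sigma<0$.

The endpoints of $D$ are never roots, by Lemma 2.2(i). Hence the label is locally constant on $X$. The set $\Delta_k$ of all $\tau$ for which the label $k$ occurs is therefore closed, and these sets cover $\Delta$.

*Step 4.* – We show that, for small $\eta$, the set $\Delta_k$ does not meet the face $\tau_k=0$. Suppose that $(\tau,K,D)$ has label $k$ and that $x_{k+1}-x_k=1$.

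If $D$ contains two roots, then $|D|\ge1$, and (3.5) gives $K\le C(n)$. Suppose that $D$ contains only $x_j$ and that $\sigma>0$; the case $\sigma<0$ is symmetric. Then

$$\sum_{i>j}\frac1{x_i-x_j}<\sum_{i<j}\frac1{x_j-x_i}\le n .$$

So all the other roots are at distance at least $1/n$ from $x_j$, and (3.1) again gives $K\le C(n)$.

On the other hand, $\tau_l\ge1/n$ for some $l$, so $x_{l+1}-x_l\le n\eta$. All the roots lie in $[0,n]$. Hence $KP_\tau''(x_l)\le C(n)\eta^2$, which contradicts (3.4) when $\eta$ is small.

By the Knaster–Kuratowski–Mazurkiewicz theorem [6], closed sets $\Delta_k$ which cover $\Delta$ and avoid the respective faces $\tau_k=0$ have a common point. At this point all $n-1$ labels occur, with the same $K$. They belong to $n-1$ different nonconstant minimizers. The $n$ roots are constant minimizers. □

*Proof of Theorem 1.2.* – By Theorem 3.1, the definable family in Lemma 3.1 has finite fibres. So $N(d)<\infty$. Lemma 3.2 with $n=d/2$ gives $N(d)\ge d-1$.

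The minimal elements of $\mathfrak D(\phi)$ are pairwise disjoint. Each contains a point of local minimum of $\phi$; for nondegenerate elements this is Lemma 2.2(iv). There are at most $d/2$ such points, and the potential of Lemma 3.2 attains this bound. □

*Proof of Theorem 1.3.* – Order the members of $\mathfrak D(\phi)$ by their left endpoints. By Lemma 3.1 and Theorem 1.2, their number, their endpoints and $\mu$ form a finite collection of definable functions. Analytic cell decomposition gives the first assertion. For the second, apply it to $(\phi,\theta,\lambda)\mapsto\mu(\phi+\lambda\theta)$, with $\lambda$ as the last coordinate. □

## 4. PROOF OF THEOREM 1.1

The implication (ii) ⇒ (iii) is trivial, and (iii) ⇒ (i) follows from Proposition 2.1 and Theorem 3.1. It remains to realize a given family $\mathfrak F$ by a polynomial.

The construction has three stages. First we complete the nondegenerate part of $\mathfrak F$ to a binary tree, and realize the tree by a piecewise constant weight with one point mass for each branching. Next we raise the action of the unwanted intervals. Finally we replace each mass by a thin barrier with a small convex ramp in front of it, and approximate by polynomials. The heights of the ramps are chosen so that the minimizers turn exactly at the prescribed points.

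The first lemma is a form of the twist property of [1]. It is proved by the exchange argument familiar from Aubry–Mather theory.

LEMMA 4.1. – *Let $V$ be a weight with positive density, and write $S=S_V$.*

*(i) If $a<a'<c<c'$, then $S([a,c'])+S([a',c])<S([a,c])+S([a',c'])$.*

*(ii) If $a<c<c'$ and $V(\{c\})=0$, then $S([a,c'])<S([a,c])+S([c,c'])$.*

*Proof.* – Let $\rho_1,\rho_2$ be the optimal profiles of the two intervals on the right hand side, extended by zero.

In case (i), $\max(\rho_1,\rho_2)$ and $\min(\rho_1,\rho_2)$ are competitors on $[a,c']$ and $[a',c]$, with the same total action. If equality held, the maximum would be optimal. It coincides with $\rho_1$ on $[a,a']$. By uniqueness for the initial value problem for (2.2), it would coincide with $\rho_1$ on $[a,c)$. This is impossible, because $\rho_1(c)=0<\rho_2(c)$.

In case (ii), the competitor $\rho_1+\rho_2$ vanishes at $c$, so it is not optimal. □

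LEMMA 4.2. – *Let $I_k\to I$, where $I$ is nondegenerate. Let $V_k$ be weights on $I_k$ with $\sup_kS_{V_k}(I_k)<\infty$.*

*(i) For all $s>0$, the set $\{x\in I_k^\circ:\operatorname{dist}(x,\partial I_k)\le s\}$ has $V_k$-measure at most $Cs^{1/3}$, with $C$ independent of $k$ and $s$.*

*(ii) If $V$ is a weight on $I$ and $\int g\,dV_k\to\int g\,dV$ for all $g\in C_c(I^\circ)$, then $S_V(I)\le\liminf S_{V_k}(I_k)$.*

*Proof.* – The optimal profiles satisfy $\|\rho_k'\|_2^2\le C+C\|\rho_k'\|_2^{2/3}$. So they are bounded in $H^1$, and $\int_{I_k^\circ}\rho_k^{-2/3}dV_k\le C$. On the set in (i) we have $\rho_k\le Cs^{1/2}$, and (i) follows.

Along a subsequence which realizes the lower limit, $\rho_k\to\rho$ uniformly and weakly in $H^1(\mathbb R)$, where $0\le\rho\in H^1_0(I)$. For $g\in C_c(I^\circ)$ with $0\le g\le1$, and for $\tau>0$,

$$\liminf\int_{I_k^\circ}\rho_k^{-2/3}dV_k\ge\int g\,(\rho+\tau)^{-2/3}dV .$$

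Letting $g\uparrow1$ and $\tau\downarrow0$, we obtain (ii). □

Now let $\mathfrak F$ satisfy condition (i) of Theorem 1.1. Let $\mathfrak F_1$ be the set of its nondegenerate members, $E$ the set of their endpoints, and $Z$ the set of points which form its degenerate members. By strict laminarity, $E\cap Z=\emptyset$, and each $e\in E$ is an endpoint of exactly one member. Choose a compact interval $T_0$ whose interior contains all members of $\mathfrak F$. The points of $E$ divide $T_0$ into closed intervals, which we call *cells*.

Consider families of intervals, each a union of cells, in which any two members are nested or have disjoint interiors. Let $\mathfrak T$ be a maximal such family containing $\mathfrak F_1$. It contains $T_0$ and all the cells. By maximality, each $T\in\mathfrak T$ which is not a cell is the union of two members of $\mathfrak T$ meeting at a single point $e(T)$. The map $T\mapsto e(T)$ is a bijection from these members onto $E$.

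For $\omega\in(0,\infty)^{\mathfrak T}$ define the weight

$$V^\omega=\sum_{T\text{ a cell}}\omega_T\mathbf 1_T\,dx+\sum_{T\text{ not a cell}}\omega_T\,\delta_{e(T)},$$

and write $S_\omega=S_{V^\omega}$. For $T\in\mathfrak T$, the function $S_\omega(T)$ is concave in $\omega$, hence continuous. Moreover,

$$S_\omega(T)\text{ depends only on the }\omega_{T'}\text{ with }T'\subset T,\text{ and is strictly increasing in }\omega_T. \tag{4.1}$$

LEMMA 4.3. – *There exist $\omega^*$ and $\kappa>0$ with the following properties.*

*(i) $S_{\omega^*}(D)=0$ for $D\in\mathfrak F_1$, and $S_{\omega^*}(I)>0$ for every other nondegenerate interval $I\subset T_0$.*

*(ii) If $D\in\mathfrak F_1$ and $I\subset D$ is sufficiently close to $D$, then $S_{\omega^*}(I)\ge\kappa(|D|-|I|)$.*

*Proof. Step 1.* – We construct $\omega^0$ such that $S_{\omega^0}(I)\ge0$ for all nondegenerate $I\subset T_0$, with equality exactly when $I\in\mathfrak T$. We arrange this for the subintervals of each $T\in\mathfrak T$, by induction from the cells upward.

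For a constant weight $m>0$, scaling gives

$$S_m(I)=|I|^2\Lambda(m/|I|^2),\qquad\Lambda(m):=S_m([0,1]). \tag{4.2}$$

The function $\Lambda$ is concave and strictly increasing. It is positive for $m>1$ by (2.3). It is negative for small $m$, as a small multiple of a tent function shows. Let $m_0$ be its zero. For a cell $T$ put $\omega_T^0=m_0|T|^2$. By (4.2), the assertion holds for the subintervals of $T$.

Now let $T=T'\cup T''$, with $T'\cap T''=\{e\}$, and suppose that the assertion holds in $T'$ and $T''$. If the mass at $e$ is zero, then $S(T)<0$ by Lemma 4.1(ii). The same profile gives $S(T)<0$ when the mass is small. When the mass is large, $S(T)>0$ by (2.3). Choose $\omega^0_T>0$ so that $S(T)=0$.

Let $I\subset T$. If $e\notin I^\circ$, the induction hypothesis applies. If $e\in I^\circ$ and $I\not\supset T'$, Lemma 4.1(i) gives

$$S(I\cup T')<S(I)+S(T')-S(I\cap T')\le S(I).$$

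The same holds with $T''$ in place of $T'$. Adjoining $T'$ and then $T''$, we find that $S(I)>S(T)=0$ unless $I=T$.

*Step 2.* – There is $\kappa>0$ such that

$$S_\omega(I)\ge S_\omega(T)+\kappa(|T|-|I|) \tag{4.3}$$

whenever $T\in\mathfrak T$, $I\subset T$, and $(\omega,I)$ is sufficiently close to $(\omega^0,T)$.

For a cell this follows from (4.2), because $\Lambda(m_0)=0$ and the difference quotients of $\Lambda$ have a positive lower bound near $m_0$. If $T$ is not a cell, we move its two endpoints inward, one after the other. By Lemma 4.1(i), each move raises the action at least as much as the same move raises the action of the corresponding extreme cell of $T$. This proves (4.3).

*Step 3.* – By (4.1), the continuous map $\omega\mapsto(S_\omega(T))_{T\in\mathfrak T}$ is injective. By invariance of domain it is a homeomorphism onto an open set. So for large $k$ there are $\omega^k\to\omega^0$ such that

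$$S_{\omega^k}(T)=0\quad(T\in\mathfrak F_1),\qquad S_{\omega^k}(T)=1/k\quad(T\in\mathfrak T\setminus\mathfrak F_1).$$

We claim that $\omega^*=\omega^k$ satisfies (i) when $k$ is large. Then (ii) follows from (4.3).

Otherwise, along a subsequence, there are intervals $I_k\subset T_0$ with $I_k\notin\mathfrak F_1$ and $S_{\omega^k}(I_k)\le0$. By (2.3) their lengths are bounded below. By Lemma 4.2(ii) and Step 1, we may assume that $I_k\to T\in\mathfrak T$.

If $I_k\not\subset T$, an endpoint of $T$ lies in $I_k^\circ$. This endpoint belongs to $E$, so it carries a mass which is bounded below. Lemma 4.2(i) excludes this for large $k$. Hence $I_k\subset T$, and (4.3) forces $I_k=T\in\mathfrak F_1$, a contradiction. □

Next we describe the variation of the endpoints. Let $e$ be an endpoint of $D\in\mathfrak F_1$. Put $\sigma_e=1$ if $e$ is the right endpoint, and $\sigma_e=-1$ otherwise. Denote by $\gamma_e$ the mass of $V^\omega$ at $e$, and by $m_e$ its density in the cell of $D$ adjacent to $e$.

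Fix $\delta>0$ such that the points of $E\cup Z\cup\partial T_0$ are more than $4\delta$ apart. Choose smooth functions $\zeta_e$, equal to $1$ for $|x-e|\le\delta$ and to $0$ for $|x-e|\ge2\delta$. For $D=[a,c]\in\mathfrak F_1$ and small $h=(h_a,h_c)$ put

$$\Phi_h(x)=x+\sum_{e\in\partial D}\sigma_eh_e\zeta_e(x),\qquad D_h=\Phi_h(D)=[a-h_a,\,c+h_c].$$

If $V$ is smooth, then

$$\mathcal A_V(D_h;\rho\circ\Phi_h^{-1})=\int_D\Big(\frac{4\rho'^2}{9\Phi_h'}-2\rho^{2/3}\Phi_h'+V(\Phi_h)\Phi_h'\,\rho^{-2/3}\Big)dx. \tag{4.4}$$

When $\rho$ is the optimal profile on $D$, the derivative of (4.4) with respect to $h_e$ at $h=0$ is

$$R_e(V)=\sigma_e\int_D\Big[\Big(V\rho^{-2/3}-\frac49\rho'^2-2\rho^{2/3}\Big)\zeta_e'+V'\zeta_e\,\rho^{-2/3}\Big]dx. \tag{4.5}$$

We define $R_e(V^\omega)$ by the same formula, using the optimal profile of $V^\omega$ and putting $V=m_e$, $V'=0$ in the integrand. It is the derivative of $\mathcal A_{V^\omega}(D_h;\rho\circ\Phi_h^{-1})$ from the side $h_e<0$. So Lemma 4.3 gives

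$$R_e(V^{\omega^*})\le-\kappa<0. \tag{4.6}$$

Fix nonnegative smooth functions $\psi,\chi,\beta$ on $\mathbb R$ as follows.

* $\psi$ is supported in $[-1,2]$, and $\psi''>0$ on $(-1,1]$.
* $\chi$ is supported in $[0,1]$, and $\int\chi=1$.
* $\beta(y)=y^2$ near $0$, $\ \beta(y)>0$ for $y\ne0$, and $\beta(y)=1$ for $|y|\ge1$.

Put $\Psi=\int_{-1}^0\psi'(y)|y|^{-1/2}dy>0$. By (4.6), there are $\lambda_e^*>0$ such that

$$R_e(V^{\omega^*})+\Psi\,(4m_e)^{-1/4}\lambda_e^*=0,\qquad e\in E, \tag{4.7}$$

where $m_e$ is evaluated at $\omega^*$.

As parameters we take $q=((\omega_D)_{D\in\mathfrak F_1},(\lambda_e)_{e\in E})$. The remaining coordinates of $\omega$ are kept equal to those of $\omega^*$. Let $Q$ be a closed ball in the open positive orthant, centred at the point $q^*$ given by $\omega^*$ and $\lambda^*$. If $\mathfrak F_1$ is empty there are no parameters, and the steps which concern them are omitted.

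For small $\epsilon>0$ put $y_e=\sigma_e(x-e)/\epsilon$. Extend the density of $V^\omega$ to $\mathbb R$ by its values in the two extreme cells. Replace its jump at each $e\in E$ by a smooth monotone transition of fixed shape in the zone $1\le y_e\le2$. The resulting function $M_\epsilon$ is linear in $\omega$, and equals $m_e$ where $-2\delta/\epsilon\le y_e\le1$. Define

$$W_{\epsilon,q}(x)=M_\epsilon(x)\prod_{z\in Z}\beta\Big(\frac{x-z}\epsilon\Big)+\sum_{e\in E}\Big[\lambda_e\,\epsilon^{1/2}\psi(y_e)+\frac{\gamma_e}\epsilon\,\chi(y_e)\Big].$$

There are polynomials $V_{\epsilon,q}$, affine in $q\in Q$, such that

$$\|V_{\epsilon,q}-W_{\epsilon,q}\|_{C^2(T_0)}\le\epsilon,\qquad V_{\epsilon,q}=0\text{ on }Z,\qquad V_{\epsilon,q}\ge\tfrac12W_{\epsilon,q}\text{ on }\mathbb R, \tag{4.8}$$

$$V_{\epsilon,q}(x)\ge\epsilon^{-1}(1+x^4)\quad\text{if }\operatorname{dist}(x,T_0)\ge\epsilon. \tag{4.9}$$

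Indeed, let $\Pi(x)=\prod_{z\in Z}(x-z)^2$ and $T_0=[x_0-r,x_0+r]$. The quotient $W_{\epsilon,q}/\Pi$ is smooth, positive and affine in $q$. Approximate its finitely many coefficient functions by polynomials, in $C^2[x_0-r-1,x_0+r+1]$. Add $\big((x-x_0)/(r+\epsilon/2)\big)^{2j}$ and multiply by $\Pi$. As $j\to\infty$, the added term tends to zero in $C^2(T_0)$, and it dominates any given polynomial on the set in (4.9). So (4.8) and (4.9) hold if the approximation is close enough and $j$ is large.

In particular $V_{\epsilon,q}$ belongs to $\mathfrak L$, is nonnegative, and vanishes exactly on $Z$. If $\epsilon_k\to0$ and $q_k\to q$, then $\int gV_{\epsilon_k,q_k}dx\to\int g\,dV^\omega$ for all $g\in C_c(T_0^\circ)$.

Two further lemmas are needed. They are proved in Appendices A and B. In both, $D\in\mathfrak F_1$, $\ \epsilon_k\to0$, $\ q_k\to q$ in $Q$, and $V_k=V_{\epsilon_k,q_k}$.

LEMMA A. – *For $e\in\partial D$,*

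$$S_{V_k}(D)\to S_\omega(D),\qquad R_e(V_k)\to R_e(V^\omega)+\Psi\,(4m_e)^{-1/4}\lambda_e ,$$

*where $\omega,m_e,\lambda_e$ correspond to $q$. For fixed small $\epsilon$, the quantities $S_{V_{\epsilon,q}}(D)$ and $R_e(V_{\epsilon,q})$ are continuous in $q$.*

LEMMA B. – *Suppose that $S_{V_k}(D)=0$ and that $R_e(V_k)=0$ at both endpoints of $D$. Then there is $h_0>0$ such that, for all large $k$,*

$$S_{V_k}(D_h)>0\qquad\text{for all }h\in[-h_0,\epsilon_k]^2,\ h\ne0 .$$

*Proof of Theorem 1.1.* – Consider the continuous maps

$$\Xi_\epsilon(q)=\Big(\big(S_{V_{\epsilon,q}}(D)\big)_{D\in\mathfrak F_1},\ \big(R_e(V_{\epsilon,q})\big)_{e\in E}\Big),\qquad q\in Q.$$

By Lemma A they converge uniformly, as $\epsilon\to0$, to a continuous map $\Xi$. This map is injective: by (4.1) its first components determine the $\omega_D$, and the others then determine the $\lambda_e$. By Lemma 4.3 and (4.7), $\Xi(q^*)=0$. So the Brouwer degree of $\Xi$ on $Q$ with respect to $0$ is $\pm1$.

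Consequently there are $\epsilon_k\to0$ and $q_k\in Q$ with $\Xi_{\epsilon_k}(q_k)=0$. Since $q^*$ is the only zero of $\Xi$, we have $q_k\to q^*$. Put $V_k=V_{\epsilon_k,q_k}$. Then $S_{V_k}(D)=0$ for all $D\in\mathfrak F_1$. We claim that, for large $k$,

$$S_{V_k}(I)>0\quad\text{for every nondegenerate interval }I\notin\mathfrak F_1. \tag{4.10}$$

Suppose that $S_{V_k}(I_k)\le0$ and $I_k\notin\mathfrak F_1$ along a subsequence. By (2.3),

$$\int_{I_k}V_k\,dx\le|I_k|^3. \tag{4.11}$$

By (4.8), $V_k\ge C^{-1}\min\{1,\epsilon_k^{-2}\operatorname{dist}(x,Z)^2\}$, where the minimum is $1$ if $Z$ is empty. So the integral in (4.11) is at least $C^{-1}\min\{|I_k|,\epsilon_k^{-2}|I_k|^3\}$, and $|I_k|$ is bounded below.

By (4.9) and (4.11), $|I_k|$ is also bounded above, since otherwise the integral would grow at least like $|I_k|^5$. The same two inequalities then show that $|I_k\setminus T_0|\to0$. Hence a subsequence of $I_k$ converges to a nondegenerate interval $D\subset T_0$. By Lemmas 4.2(ii) and 4.3, $D\in\mathfrak F_1$.

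Thus $I_k=D_{h^k}$, with $h^k\to0$ and $h^k\ne0$. By Lemma B, for large $k$ there is an endpoint $e$ with $h_e^k>\epsilon_k$. The zone $0\le y_e\le1$ then lies in $I_k^\circ$, within distance $h^k_e$ of $\partial I_k$. By (4.8) its $V_k$-measure is at least $\gamma_e/2$, which is bounded below on $Q$. This contradicts Lemma 4.2(i), and (4.10) is proved.

Fix a large $k$ and put $\phi=V_k$. Since $\phi\ge0$ and $S_\phi\ge0$, Proposition 2.1 and (2.1) give $\mu(\phi)\ge0$. Every member of $\mathfrak F$ is the range of a periodic function of zero energy: a constant for a point of $Z$, and the function given by the optimal profile for a member of $\mathfrak F_1$. Since $\mathfrak F$ is nonempty, $\mu(\phi)=0$ and $\mathfrak F\subset\mathfrak D(\phi)$.

Conversely, a constant minimizer is a zero of $\phi$, so it lies in $Z$. The range $I$ of a nonconstant periodic minimizer satisfies $S_\phi(I)\le0$, so $I\in\mathfrak F_1$ by (4.10). Therefore $\mathfrak D(\phi)=\mathfrak F$. □

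## APPENDIX A

*Proof of Lemma A.* – Let $\rho_k$ and $\rho$ be the optimal profiles of $V_k$ and $V^\omega$ on $D$. The barrier attached to an endpoint $e$ of $D$ lies outside $D^\circ$. So $V_k\to m_e$ uniformly on $D\cap\{|x-e|\le2\delta\}$.

The function $\rho^{-2/3}$ is integrable, and continuous in $D^\circ$. Hence $\mathcal A_{V_k}(D;\rho)\to S_\omega(D)$. Together with Lemma 4.2(ii), this gives $S_{V_k}(D)\to S_\omega(D)$.

The proof of that lemma shows that every weak limit of $\rho_k$ is optimal, so $\rho_k\to\rho$ uniformly. The gradient term and the term containing the weight are separately lower semicontinuous, and their sum converges. Hence $\rho_k\to\rho$ strongly in $H^1$. It follows that the part of (4.5) which contains $\zeta_e'$ converges to $R_e(V^\omega)$.

For the remaining part we need the behaviour of $\rho_k$ near $e$. Put $s=|x-e|$ and $m=m_e$, and let $0<\tau<m$. There is $s_0>0$ such that, for large $k$,

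$$m-\tau\le2\rho_k^{4/3}+V_k\le m+\tau\qquad(x\in D,\ 0<s\le s_0).$$

The functions $\rho_\pm=(4(m\pm\tau))^{3/8}s^{3/4}$ satisfy $-\frac43\rho_\pm''=(m\pm\tau)\rho_\pm^{-5/3}$. Choose $C_\tau>0$, independent of $k$, so that the inequalities

$$\rho_--C_\tau s\le\rho_k\le\rho_++C_\tau s \tag{A.1}$$

hold at $s=s_0$. We claim that they hold on $[0,s_0]$.

On a maximal interval where the first one fails we have $\rho_k<\rho_-$. By (2.2), the function $\rho_k-\rho_-+C_\tau s$ is then concave there. It vanishes at the ends of the interval and is negative inside, which is impossible. The second inequality is proved in the same way.

In particular, since $\rho_k\to\rho>0$ in $D^\circ$, we have for large $k$

$$C^{-1}\operatorname{dist}(x,\partial D)^{3/4}\le\rho_k(x)\le C\operatorname{dist}(x,\partial D)^{3/4},\qquad x\in D. \tag{A.2}$$

Since $\tau$ is arbitrary, (A.1) also shows that $s^{1/2}\rho_k^{-2/3}\to(4m)^{-1/4}$, uniformly for $0<s\le\epsilon_k$.

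Let $\lambda_{e,k}$ be the corresponding coordinate of $q_k$. By (4.8), on $D\cap\operatorname{supp}\zeta_e$,

$$\sigma_eV_k'=\lambda_{e,k}\,\epsilon_k^{-1/2}\psi'(-s/\epsilon_k)+O(\epsilon_k).$$

Therefore

$$\sigma_e\int_DV_k'\zeta_e\,\rho_k^{-2/3}dx\ \to\ \lambda_e(4m)^{-1/4}\int_{-1}^0\psi'(y)|y|^{-1/2}dy ,$$

as required.

Finally, let $\epsilon$ be fixed and let $q_k\to q$. Then the potentials converge in $C^1(D)$. As above, the minimal actions converge, and the optimal profiles converge in $H^1$. By concavity the profiles are bounded below by $C^{-1}\operatorname{dist}(x,\partial D)$. So (4.5) converges, by dominated convergence. □

## APPENDIX B

*Proof of Lemma B.* – We omit the index $k$. The constants below do not depend on $k$ or $h$. Let $\rho$ be the optimal profile of $V$ on $D$; it satisfies (A.2). We take $h_0$ and $\epsilon$ so small that $2\epsilon<\delta$ and $\frac12\le\Phi_h'\le2$ for $h\in[-h_0,\epsilon]^2$. Sums over $e$ run over the two endpoints of $D$. Put

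$$g(\xi)=\min\{\xi^2/\epsilon,\ |\xi|\},\qquad\tilde V=V-\sum_e\gamma_e\epsilon^{-1}\chi(y_e).$$

Then $\tilde V=V$ on $D$, and $0\le\tilde V\le V$ on $D_h$. Denote by $\mathcal B(\cdot,h)$ the right hand side of (4.4), formed with $\tilde V$. By assumption,

$$\mathcal B(\rho,0)=0,\qquad\nabla_h\mathcal B(\rho,0)=0. \tag{B.1}$$

Near each endpoint $\Phi_h$ is a translation, and outside the supports of the two functions $\zeta_e$ it is the identity. So by (4.8), for $x\in D$,

$$\tilde V(\Phi_h(x))\Phi_h'(x)=U_h(x)+\sum_e\lambda_e\epsilon^{1/2}\psi\Big(\frac{h_e-|x-e|}\epsilon\Big), \tag{B.2}$$

where the first and second derivatives of $U_h(x)$ with respect to $h$ are bounded by $C$.

*Step 1: the profile is kept fixed.* – Put

$$G_e(\xi)=\lambda_e\epsilon^{1/2}\int_D\psi\Big(\frac{\xi-|x-e|}\epsilon\Big)\rho^{-2/3}dx .$$

This function is convex on $(-\infty,\epsilon]$. If $-\epsilon/2\le\xi\le\epsilon$ and $|x-e|\le\epsilon/4$, the argument of $\psi$ lies in $[-\frac34,1]$, where $\psi''$ has a positive lower bound. By (A.2),

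$$G_e''(\xi)\ge C^{-1}\epsilon^{-3/2}\int_0^{\epsilon/4}s^{-1/2}ds\ge C^{-1}\epsilon^{-1}\qquad(-\epsilon/2\le\xi\le\epsilon).$$

Hence $G_e(\xi)-G_e(0)-G_e'(0)\xi\ge C^{-1}g(\xi)$ for all $\xi\le\epsilon$. By (B.2), the second derivatives of $\mathcal B(\rho,h)-\sum_eG_e(h_e)$ with respect to $h$ are bounded. So (B.1) gives

$$\mathcal B(\rho,h)\ge C^{-1}\sum_eg(h_e)-C|h|^2. \tag{B.3}$$

*Step 2: the profile is varied.* – Let $v\in H_0^1(D)$ and $\rho+v\ge0$. Since $\tilde V\ge0$ on $D_h$, convexity gives

$$\mathcal B(\rho+v,h)\ge\mathcal B(\rho,h)+\ell_h(v)+\tfrac29\|v'\|_2^2, \tag{B.4}$$

where

$$\ell_h(v)=\int_D\Big(\frac{8\rho'v'}{9\Phi_h'}-\frac43\Phi_h'\rho^{-1/3}v-\frac23\tilde V(\Phi_h)\Phi_h'\,\rho^{-5/3}v\Big)dx .$$

We have $|v|\le\|v'\|_2\operatorname{dist}(x,\partial D)^{1/2}$. So by (A.2),

$$\rho^{-5/3}|v|\le C\|v'\|_2\operatorname{dist}(x,\partial D)^{-3/4}.$$

Thus $\ell_h$ is a bounded functional on $H_0^1(D)$, and $\ell_0=0$ by (2.2).

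The $e$-th term of the sum in (B.2) vanishes for $|x-e|\ge2\epsilon$. It differs from its value at $h=0$ by at most $C\epsilon^{1/2}\min\{|h_e|/\epsilon,1\}$. Therefore

$$|\ell_h(v)|=|\ell_h(v)-\ell_0(v)|\le C\|v'\|_2\Big(|h|+\epsilon^{3/4}\sum_e\min\{|h_e|/\epsilon,1\}\Big).$$

Since $\epsilon^{3/2}\min\{\xi^2/\epsilon^2,1\}\le\epsilon^{1/2}g(\xi)$, it follows that

$$\ell_h(v)+\tfrac29\|v'\|_2^2\ge-C|h|^2-C\epsilon^{1/2}\sum_eg(h_e). \tag{B.5}$$

Every competitor on $D_h$ has the form $(\rho+v)\circ\Phi_h^{-1}$. Combining (B.3), (B.4) and (B.5), we obtain

$$S_V(D_h)\ge\sum_e\Big[\big(C^{-1}-C\epsilon^{1/2}\big)g(h_e)-Ch_e^2\Big].$$

Finally, $g(h_e)\ge h_e^2/\max\{\epsilon,h_0\}$. So the right hand side is positive for $h\ne0$, provided that $h_0$ and $\epsilon$ are sufficiently small. □
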